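# A Short Regret Proof for Ordinal UCB, and the Hypothesis It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decision problems give feedback that can be ranked but not measured. For such problems, Joppen and Fürnkranz proposed the bandit algorithm O-UCB and stated that its Borda regret is $\mathcal O(\sum_i \ln n/\Delta_i)$. Their statement puts no condition on the exploration parameter $C$, and without one it is false: for every fixed $C$, there are bandits with three arms and three outcomes on which the regret is nearly linear. We give a short proof of the stated bound, for the unchanged algorithm and any number of arms and outcomes, whenever $C$ exceeds the ratio of the largest gap to the smallest. The proof averages two inequalities. For a fixed number of at least three arms, the condition is optimal in the worst case up to a constant factor. With two arms or two outcomes, the original statement holds for every $C>1/2$.

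## 1 Introduction

A learning agent can often tell which of two outcomes is better without being able to say by how much. A medical treatment, for instance, may leave a patient *dead*, *unchanged* or *healthy*. Averaging such outcomes requires an arbitrary numerical encoding. The Borda score needs no encoding, because it rates an action by its chance of doing better than a randomly drawn competitor.

This makes the value of an action depend on all the others. As a running example, consider a safe treatment that changes nothing, a risky treatment, and a third treatment that is plainly bad. Which of the first two has the higher Borda score can depend on exactly how bad the third one is. An agent that rarely tries the third treatment may therefore rank the other two wrongly, however often it tries them.

**O-UCB.** Joppen and Fürnkranz [7], from whom we take the medical setting, base their ordinal Monte Carlo tree search on the bandit algorithm O-UCB. It plays an arm that maximizes the estimated Borda score plus a bonus scaled by a parameter $C$. Their Theorem 1 states that, for any number of arms and outcomes, the expected regret after $n$ plays is

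$$
\mathcal O\Big(\sum_{i\in A^-}\frac{\ln n}{\Delta_i}\Big), \tag{1}
$$

where $A^-$ is the set of non-optimal arms and $\Delta_i$ is the gap of arm $i$.

If $C$ is a constant fixed in advance, this statement is false, so we cannot prove it at that strength. With $\rho$ denoting the ratio of the largest to the smallest positive gap, we prove the following.

- For all numbers of arms and outcomes, (1) holds as soon as $C>\rho$. For $C\ge2\rho$, the leading constant is at most $32C^2$ (Theorem 1).
- For every fixed $C$, (1) fails on some bandit with three arms and three outcomes, even if the hidden constant may depend on the bandit (Theorem 2).
- With two arms or two outcomes, (1) holds for every fixed $C>1/2$ (Theorem 3).

The paper [7] gives its proof only through an external link, which we have not been able to consult. We know of no other proof of (1) for O-UCB. Ours uses Hoeffding's inequality and one elementary observation: the selected arm beats the *least played* arm as well as the optimal one, and a weighted average of these two comparisons contains no estimation error.

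Section 2 recalls the setting and earlier work. Section 3 presents the results and the proof of Theorem 1. The remaining proofs are in the appendix.

## 2 Multi-Armed Bandits

In this section, we fix the notation and review the results closest to ours.

### 2.1 Ordinal Bandits

There is a set $A$ of $K>1$ arms and a finite, totally ordered set $O$ of outcomes. The $k$-th play of arm $a$ returns $X_{a,k}\in O$. All rewards are independent, and those of one arm are identically distributed. Let $h(x,y)$ be $1$, $\frac12$ or $0$ according as $x>y$, $x=y$ or $x<y$. The winning probabilities and the *Borda score* are

$$
p(a,b)=\mathbb E\,h(X_{a,1},X_{b,1}),\qquad B(a)=\frac1{K-1}\sum_{b\ne a}p(a,b).
$$

Let $a^*$ maximize $B$, and put $\Delta_a=B(a^*)-B(a)\in[0,1]$ and $A^-=\{i:\Delta_i>0\}$. If $N_t(a)$ counts the plays of $a$ among the first $t$, the expected regret is

$$
R_n=\sum_{i\in A^-}\Delta_i\,\mathbb E N_n(i).
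$$

We assume $A^-\neq\emptyset$, since otherwise $R_n=0$. We write $\Delta_{\max}$ and $\Delta_{\min}$ for the largest and smallest gap in $A^-$, and $\rho=\Delta_{\max}/\Delta_{\min}\ge1$.

### 2.2 Upper Confidence Bounds

For numerical rewards, Auer, Cesa-Bianchi and Fischer [1] proved a bound of the form (1) for UCB1. They show that the estimates are rarely inaccurate, and that with accurate estimates a non-optimal arm is selected only while its count is small. We follow this outline. Their second step does not carry over directly, since the error of an estimated Borda score is not controlled by the count of its own arm.

### 2.3 Dueling Bandits with Qualitative Feedback

The model of Section 2.1 goes back to Busa-Fekete et al. [2]. The closest work to ours is that of Xu, Honda and Sugiyama [10], who prove three results on its Borda regret.

1. A version of Thompson sampling can have polynomial regret.
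2. Their algorithm Borda-UCB has regret $\mathcal O(\Delta_{\min}^{-2}\sum_i\Delta_i\ln n)$. Unlike O-UCB, it uses the counts of all arms in each bonus and forces additional exploration.
3. Any algorithm whose regret is always subpolynomial has regret $\Omega(\Delta_{\min}^{-2}\ln n)$ on some three-armed bandits.

The third result already conflicts with (1) if both $C$ and the hidden constant are universal. It does not decide whether O-UCB has logarithmic regret on each bandit.

The idea behind our counterexample, a poor third arm that decides between a safe and a risky one, is taken from [10]. Yang and Zhang [11] study a similar effect in best-arm identification.

## 3 Ordinal Regret Bounds

In this section, we first prove the regret bound and then examine its hypothesis.

### 3.1 Borda Bandit

#### 3.1.1 The Borda Score

Given $k$ rewards of $a$ and $l$ rewards of $b\ne a$, O-UCB estimates $p(a,b)$ by the Mann–Whitney statistic

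$$
\hat p_{k,l}(a,b)=\frac1{kl}\sum_{r=1}^k\sum_{s=1}^l h(X_{a,r},X_{b,s}).
$$

This is the estimator described in the text of [7] and in Equation (5) of its earlier version [6]. (The displayed formula in [7] has misprints; in particular, it exchanges $a$ and $b$.) After $t$ plays, the estimated Borda score is

$$
\hat B_t(a)=\frac1{K-1}\sum_{b\ne a}\hat p_{N_t(a),N_t(b)}(a,b).
$$

Equivalently, $\hat B_t$ is the Borda score of the empirical reward distributions.

We need Hoeffding's two-sample inequality [4, Section 5]: for fixed $k,l$ and $x>0$,

$$
\Pr\big(\hat p_{k,l}(a,b)-p(a,b)\ge x\big)\le e^{-2\min(k,l)x^2}. \tag{2}
$$

For completeness, we recall the argument. Say $k\le l$. Then $\hat p_{k,l}$ is the average over $s=1,\dots,l$ of $V_s=\frac1k\sum_{r\le k}h(X_{a,r},X_{b,r+s})$, with $r+s$ read modulo $l$. Each $V_s$ is a mean of $k$ independent variables in $[0,1]$, so Hoeffding's lemma gives $\mathbb Ee^{\lambda(V_s-p(a,b))}\le e^{\lambda^2/(8k)}$. By convexity, the same bound holds for the average. Markov's inequality with $\lambda=4kx$ yields (2).

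#### 3.1.2 Algorithm

O-UCB has a parameter $C>0$ and first plays every arm once. At *step* $t\ge K$, that is, after $t$ plays, it selects an arm that maximizes

$$
\hat B_t(a)+2C\,w_t(a),\qquad\text{where } w_t(a)=\sqrt{\frac{2\ln t}{N_t(a)}}. \tag{3}
$$

Ties are broken arbitrarily.

**Theorem 1.** *For all $K>1$ and $|O|>1$, every $C>\rho$ and every $n\ge1$, the regret of O-UCB satisfies*

$$
R_n\le\frac{8C^2}{(1-\rho/C)^2}\sum_{i\in A^-}\frac{\ln n}{\Delta_i}+2K .
$$

*Proof.* Call step $t$ *bad* if

$$
\hat p_{k,l}(a,b)-p(a,b)>\sqrt{2\ln t/\min(k,l)}
$$

for some arms $a\ne b$ and some $k,l\le t$, and *good* otherwise. By (2) and a union bound, the expected number of bad steps is at most $\sum_{t\ge K}K(K-1)\,t^2\,t^{-4}\le K$.

Suppose that $i\in A^-$ is selected at a good step $t<n$, and let $W=\max_a w_t(a)$. The estimation errors for $(a,b)$ and $(b,a)$ sum to zero, so both are at most $W$ in absolute value. Hence $|\hat B_t(a)-B(a)|\le W$ for all $a$. Since $i$ maximizes (3), every arm $b$ satisfies

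$$
2Cw_t(i)\ge\Delta_i-\Delta_b-2W+2Cw_t(b).
$$

Taking for $b$ first the optimal arm and then a least played arm gives

$$
\begin{aligned}
2Cw_t(i)&\ge\Delta_i-2W,\\
2Cw_t(i)&\ge\Delta_i-\Delta_{\max}+2(C-1)W.
\end{aligned}
$$

Average these inequalities with the positive weights $1-1/C$ and $1/C$. Then $W$ cancels, and

$$
2Cw_t(i)\ge\Delta_i-\Delta_{\max}/C\ge(1-\rho/C)\,\Delta_i .
$$

Squaring gives

$$
N_t(i)\le L_i:=\frac{8C^2\ln n}{(1-\rho/C)^2\Delta_i^2}.
$$

The count of $i$ starts at $1$ and grows with every selection, so $i$ is selected in at most $L_i$ good steps. Thus the good steps contribute at most $\sum_i\Delta_iL_i$ to $R_n$. The initial plays and the bad steps contribute at most $K$ each. ∎

### 3.2 Borda Bandit with a Fixed Parameter

To see that $C$ has to depend on the bandit, we return to the running example. Let $K\ge3$ and $0<\varepsilon\le\frac18$, and take three outcomes $\textit{dead}<\textit{unchanged}<\textit{healthy}$. Any further outcomes get probability zero.

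In the bandit $T(K,\varepsilon)$, arm $1$ always returns *unchanged*. Each arm $j\ge2$ returns *healthy* with probability $q_j$ and *dead* otherwise, where

$$
q_2=\frac{K-(K-2)(\frac14+\frac\varepsilon2)}{K+2},\qquad q_3=\dots=q_K=\frac14+\varepsilon .
$$

Arm $2$ is optimal, but arm $1$ would be optimal if the poor arms $3,\dots,K$ had success probability $\frac14$. O-UCB collects too few samples of the poor arms to separate these two cases reliably.

**Theorem 2.** *The bandit $T(K,\varepsilon)$ has a unique optimal arm, and $\frac1{4\varepsilon}\le\rho\le\frac8\varepsilon$. For every $C>0$ and all sufficiently large $n$, the regret of O-UCB on it satisfies*

$$
R_n\ge n^{\,1-700KC^2\varepsilon^2}.
$$

*Proof.* See Appendix A.

For any fixed $C$, a small $\varepsilon$ brings the exponent arbitrarily close to $1$, which refutes (1). For example, take the customary value $C=1/\sqrt2$ and three arms with $q_2=0.549$ and $q_3=0.26$. Then $R_n\ge n^{0.895}$ for large $n$.

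Tuning $C$ to the bandit restores logarithmic regret by Theorem 1. However, it cannot make the constant in (1) universal.

**Corollary 1.** *On $T(3,\varepsilon)$, every $C>0$ gives*

$$
\liminf_{n\to\infty}\frac{R_n}{\ln n}\ge\frac1{9600\,\varepsilon^2},\qquad\text{whereas}\qquad\sum_{i\in A^-}\frac1{\Delta_i}\le\frac{10}\varepsilon .
$$

*Proof.* See Appendix B.

### 3.3 Two Arms or Two Outcomes

In the remaining cases, the difference between the Borda scores of two arms depends on those two arms alone. The classical argument then applies.

**Theorem 3.** *If $K=2$ or $|O|=2$, then for every $C>\frac12$ and every $n\ge1$,*

$$
R_n\le\sum_{i\in A^-}\left[\frac{128}{\Delta_i}\Big(C^2\ln n+\frac1{4C^2-1}\Big)+\Delta_i\right].
$$

*Proof.* See Appendix C.

### 3.4 Discussion

**Sharpness.** On $T(K,\varepsilon)$, any $C\le\rho/(320\sqrt K)$ satisfies $700KC^2\varepsilon^2<\frac12$, so $R_n\ge\sqrt n$ for large $n$. For each fixed $K\ge3$, the condition $C>\rho$ can therefore be weakened by at most a constant factor on this family.

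**Unknown gaps.** The proof of Theorem 1 treats each step separately, so $C$ may change over time. Let $C_t>0$ increase to infinity, as slowly as desired, and let $t_0$ be the first step with $C_t\ge2\rho$. Applying the same proof to the steps $t\ge t_0$ gives

$$
R_n\le32C_n^2\sum_{i\in A^-}\frac{\ln n}{\Delta_i}+2K+t_0 .
$$

This variant needs no knowledge of the gaps.

**Practical performance.** Theorem 2 is asymptotic, and its regret comes from rare runs. It does not contradict the experiments in [7].

## 4 Conclusion

With the customary parameter $C=1/\sqrt2$, the regret bound stated for O-UCB holds for all bandits of a given size exactly when there are two arms or two outcomes. For larger sizes, the exploration parameter must grow with the ratio of the gaps in the worst case. Once it exceeds this ratio, the bound follows by comparing the selected arm with the optimal arm and with the least played one.

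## Appendix

### A Proof of Theorem 2

*The gaps.* For distinct $j,b\ge2$ we have $p(1,j)=1-q_j$ and $p(j,b)=\frac12(1+q_j-q_b)$. Hence, for any success probabilities $q=(q_2,\dots,q_K)$,

$$
B(1)-B(j)=g_j(q):=\frac{K-(K+1)q_j-\sum_{b=2}^Kq_b}{2(K-1)}. \tag{4}
$$

Each $g_j$ is decreasing in every coordinate. The same formula gives $\hat B_t(1)-\hat B_t(j)$ in terms of the empirical success frequencies.

In $T(K,\varepsilon)$ we have $\frac12\le q_2\le\frac34$ and $q_j\le\frac38$ for $j\ge3$. Put

$$
\delta=\frac{(K-2)\varepsilon}{4(K-1)}\in\Big[\frac\varepsilon8,\frac\varepsilon4\Big].
$$

By (4), $B(2)-B(1)=\delta\le\frac1{32}$, and for $j\ge3$,

$$
B(2)-B(j)=\frac{(K+1)(q_2-q_j)}{2(K-1)}\ge\frac1{16}.
$$

So arm $2$ is the unique optimal arm, $\Delta_{\min}=\Delta_1=\delta$, and $\frac1{16}\le\Delta_{\max}\le1$. The bounds on $\rho$ follow.

*A misleading event.* At the point $x=(x_2,\dots,x_K)=(q_2,\frac14,\dots,\frac14)$, formula (4) gives

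$$
g_2(x)=\delta,\qquad g_j(x)=\frac{(2K+1)/4-q_2}{2(K-1)}\ge\frac14\quad(j\ge3).
$$

Let $m_2$ be the least integer greater than $8C^2\ln n/\delta^2$. Let $m_3=\dots=m_K=m$ be the least multiple of $4$ greater than $128C^2\ln n$. Then

$$
2C\sqrt{2\ln n/m_j}<g_j(x)\qquad(j\ge2). \tag{5}
$$

Let $E_j$ be the event that, for every $k\le m_j$, the frequency of *healthy* among the first $k$ rewards of arm $j$ is at most $x_j$. These events are independent.

On their intersection $E$, we show by induction that $N_t(j)\le m_j$ for all $j\ge2$ and $K\le t\le n$. This is clear for $t=K$. If it holds at a step $t<n$, then $\hat B_t(1)-\hat B_t(j)\ge g_j(x)$ for all $j\ge2$, by monotonicity. By (5), an arm with $N_t(j)=m_j$ then has a strictly smaller index (3) than arm $1$ and is not selected. This completes the induction, and so

$$
R_n\ge\delta\Big(n-\sum_{j\ge2}m_j\Big)\prod_{j\ge2}\Pr(E_j). \tag{6}
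$$

*Its probability.* We use the classical rotation argument [3, 9]. If $S_0=0,S_1,\dots,S_M$ are the partial sums of i.i.d. variables, then

$$
\Pr(S_k\le0\text{ for all }k\le M)\ge\frac1M\Pr(S_M\le0). \tag{7}
$$

Indeed, if $S_M\le0$, the maximum of $S_0,\dots,S_M$ is attained at some $u<M$. Rotate the variables cyclically so that number $u+1$ comes first. The new partial sums have the form $S_k-S_u$ or $S_M+S_k-S_u$, so none is positive. As all $M$ rotations have the same distribution, (7) follows.

For arm $j$, apply (7) with $M=m_j$ to the variables $\mathbf 1[X_{j,k}=\textit{healthy}]-x_j$. For $j=2$ they have mean zero and positive variance. The central limit theorem thus gives $\Pr(E_2)\ge1/(3m_2)$ for large $n$.

For $j\ge3$, note that $m/4$ is the mode of the binomial distribution with parameters $m$ and $\frac14$, so its probability is at least $1/(m+1)$. Changing the success probability from $\frac14$ to $q_j$ multiplies this probability by $e^{-mD}$, where

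$$
D=\frac14\ln\frac{1/4}{q_j}+\frac34\ln\frac{3/4}{1-q_j}\le\frac{\varepsilon^2}{q_j(1-q_j)}\le\frac{16}3\varepsilon^2 .
$$

The first inequality uses $\ln z\le z-1$. Since $m\le128C^2\ln n+4$, we have $mD\le683C^2\varepsilon^2\ln n+1$, and (7) yields

$$
\Pr(E_j)\ge\frac{n^{-683C^2\varepsilon^2}}{e\,m(m+1)} .
$$

All $m_j$ are $\mathcal O(\ln n)$. By (6), $R_n$ is therefore at least $n^{1-683(K-2)C^2\varepsilon^2}$ divided by a polynomial in $\ln n$, for large $n$. As $683(K-2)<700K$, the theorem follows. ∎

### B Proof of Corollary 1

For $K=3$, Appendix A gives $\Delta_1=\varepsilon/8$ and $\Delta_3\ge\frac1{16}$. Hence $\sum_i1/\Delta_i\le8/\varepsilon+16\le10/\varepsilon$.

If $C^2\le1/(4800\varepsilon^2)$, Theorem 2 gives $R_n\ge\sqrt n$ for large $n$, and the limit is infinite.

Otherwise, let $a$ be a most played arm after $n$ plays, and let $t<n$ be the last step at which it was selected. Then $t\ge N_t(a)\ge n/3-1$. Since estimated scores lie in $[0,1]$, rule (3) implies

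$$
2Cw_t(3)\le1+2Cw_t(a)=1+o(1),
$$

uniformly over all runs. Thus $N_n(3)\ge(8C^2-o(1))\ln n$, and

$$
\liminf_{n\to\infty}\frac{R_n}{\ln n}\ge8C^2\Delta_3\ge\frac{C^2}2>\frac1{9600\,\varepsilon^2}. \qquad ∎
$$

### C Proof of Theorem 3

Let $d_k(a)$ be the supremum distance between the distribution function of arm $a$ and the empirical distribution function of its first $k$ rewards. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [8] states that $\Pr(d_k(a)>y)\le2e^{-2ky^2}$ for all $y>0$. Write $e_t(a)=d_{N_t(a)}(a)$, and fix $i\in A^-$. We first show that

$$
\hat B_t(a^*)-\hat B_t(i)\ge\Delta_i-2e_t(a^*)-2e_t(i). \tag{8}
$$

If $K=2$, then $B(a^*)-B(i)=2p(a^*,i)-1$. The number $p(a,b)$ is an average of values of the distribution function of $b$ and of its left limits. It is therefore $1$-Lipschitz in that function for the supremum distance. The same holds for $a$, since $p(a,b)=1-p(b,a)$. This gives (8).

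If $|O|=2$ and $q_a$ is the probability of the better outcome, then $B(a^*)-B(i)=\frac K{2(K-1)}(q_{a^*}-q_i)$. The coefficient is at most $1$, which again gives (8).

Put $y=\Delta_i/8$. Call step $t$ bad if $e_t(a)>Cw_t(a)+y$ for some $a\in\{a^*,i\}$. A union bound over the two arms and their possible counts shows that this has probability at most

$$
4\sum_{k\ge1}\exp\Big(-2k\big(C\sqrt{2\ln t/k}+y\big)^2\Big)\le4t^{-4C^2}\sum_{k\ge1}e^{-2ky^2}\le\frac{128}{\Delta_i^2}\,t^{-4C^2}.
$$

Summing over $t\ge2$, the expected number of bad steps is at most $128/\big((4C^2-1)\Delta_i^2\big)$.

If $i$ is selected at any other step $t<n$, then (3) and (8) give $4Cw_t(i)\ge\Delta_i-4y=\Delta_i/2$. Hence $N_t(i)\le128C^2\ln n/\Delta_i^2$, and the same quantity bounds the number of such selections. Adding the initial play and the bad steps, multiplying by $\Delta_i$ and summing over $i$ proves the theorem. ∎

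## References

[1] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 235–256 (2002).

[2] R. Busa-Fekete, B. Szörényi, P. Weng, W. Cheng, E. Hüllermeier. Top-k selection based on adaptive sampling of noisy preferences. *Proc. ICML* (2013).

[3] A. Dvoretzky, T. Motzkin. A problem of arrangements. *Duke Mathematical Journal* 14, 305–313 (1947).

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30 (1963).

[5] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 4–22 (1985). The change of success probability in Appendix A follows their approach to regret lower bounds.

[6] T. Joppen, J. Fürnkranz. Ordinal Monte Carlo tree search. arXiv:1901.04274 (2019).

[7] T. Joppen, J. Fürnkranz. Ordinal Monte Carlo tree search. arXiv:2101.10670 (2021).

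[8] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283 (1990).

[9] F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* 82, 323–339 (1956).

[10] L. Xu, J. Honda, M. Sugiyama. Dueling bandits with qualitative feedback. *Proc. AAAI* (2019); arXiv:1809.05274.

[11] L. Yang, Y. Zhang. Best arm identification via winner probability. arXiv:2612.25988 (2026).
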